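# A Converse to the Strong Consistency of the Sign-Perturbed Sums Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Sign-Perturbed Sums (SPS) method builds confidence regions with exact coverage probability around the least-squares estimate. Under conditions on the regressors and the noise variances, the regions are known to shrink to the true parameter. The noise is not observed, but the size of the regions is. We ask whether shrinkage alone is enough, and prove that it is. If the noise terms are independent and symmetric and the smallest eigenvalue of the regressor Gram matrix diverges, then, almost surely, regions whose diameters tend to zero shrink to the true parameter. No moments are needed. Moreover, on any scale on which single observations become negligible, the upper limit of the estimation error is at most $\max\{2,\sqrt q\}$ times that of the radius of the region, where $q$ is the number of rejected ranks. The constant is optimal for every $q\ge4$. The converse fails if $q$ grows to infinity with the sample size, however slowly.

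## I. INTRODUCTION

A model identified from noisy data should come with a statement of its accuracy. For linear regression, the Sign-Perturbed Sums (SPS) method of Csáji, Campi and Weyer [5] gives such a statement in the form of a confidence region. Its coverage probability is exact at every sample size, provided the noise terms are independent and symmetric.

The same authors proved that SPS is strongly consistent [4], [11]. Their theorem assumes that the averaged Gram matrix has a positive definite limit and restricts the growth of the regressors and of the noise variances. Later work extended consistency to ARX systems [3], bounded the diameter for subgaussian noise [10], and determined the asymptotic size of related regions for a vector mean under moment conditions [12]. These results all start from assumptions on the size of the noise and deduce that the region is small.

Here we study the opposite direction. Suppose that nothing is known about the size of the noise, and that the regions shrink. Must they shrink to the true parameter, and at the rate they display? Exact coverage does not decide this, since it allows small regions to miss the true parameter by a wide margin infinitely often. We give an example of exact regions that do so.

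For SPS with fixed parameters $m$ and $q$, we show that both answers are positive. For $q\ge4$ we also find the worst case over all regressor sequences, noise distributions and rates covered by our assumptions. It is the estimation of a constant in i.i.d. noise, on the scale of the law of the iterated logarithm.

The closest earlier ideas are classical. For $q=1$ and the regressors of [4], a converse follows from the equality in law of perturbed and unperturbed sums, as in symmetrization arguments [7]. Giné and Zinn [6] deduced properties of an i.i.d. sample from the convergence of its bootstrap, and Buldygin and Solntsev [1] gave criteria for the strong law for matrix-normalized sums. The present problem has two further difficulties: $q$ perturbed sums must be large at the same time and at the same parameter, and single observations may dominate the fit. We know of no earlier converse for SPS.

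Section II recalls the method. Section III states the results, and Section IV shows their sharpness on an example. The main proofs are in the appendices.

## II. THE SIGN-PERTURBED SUMS METHOD

### A. Problem Setting

The observations satisfy
$$Y_t=\varphi_t^T\theta^*+N_t,\qquad t=1,2,\dots,$$
with regressors $\varphi_t\in\mathbb R^d$, scalar noise $N_t$, and unknown $\theta^*\in\mathbb R^d$. The Gram matrix and the least-squares estimate (LSE) are
$$V_n\triangleq\sum_{t=1}^n\varphi_t\varphi_t^T,\qquad \hat\theta_n\triangleq V_n^{-1}\sum_{t=1}^n\varphi_tY_t .$$

### B. Main Assumptions

**A1** *The $N_t$ are independent, and each is symmetric about zero.*

**A2** *The regressors are deterministic and $\lambda_{\min}(V_n)\to\infty$.*

We only consider $n$ for which $V_n$ is invertible. The regressors may vanish, explode, or excite different directions at unrelated rates.

### C. Construction of the Confidence Region

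Fix integers $m>q>0$. A *sign* is a random variable with values $\pm1$, and it is *fair* if its mean is zero. Independently of the noise, draw independent fair signs $\alpha_{i,t}$ for $1\le i<m$ and $t\ge1$, and an independent uniform permutation $\pi$ of $\{0,\dots,m-1\}$. With $\alpha_{0,t}\triangleq1$, let
$$S_i(\theta)\triangleq V_n^{-1/2}\sum_{t=1}^n\alpha_{i,t}\varphi_t(Y_t-\varphi_t^T\theta).$$
These sums differ from those of [4] by an irrelevant common factor.

Index $i$ *outranks* $0$ at $\theta$ if $\|S_i(\theta)\|>\|S_0(\theta)\|$, or if the norms are equal and $\pi(i)>\pi(0)$. The SPS region $\hat\Theta_n$ consists of the $\theta$ at which at least $q$ indices outrank $0$. It contains $\theta^*$ with probability exactly $p=1-q/m$ [5].

We have $S_0(\hat\theta_n)=0$ and $\|S_i(\theta)\|\le\|S_i(\hat\theta_n)\|+\|S_0(\theta)\|$. Hence an index that outranks $0$ somewhere also does so at $\hat\theta_n$, and a nonempty region contains the LSE. Suprema over an empty region are taken to be zero.

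### D. Ellipsoidal Outer-Approximation

With $R_n\triangleq V_n/n$, the semidefinite programs of [4], [5] deliver a number $r_n$ such that
$$\hat\Theta_n\subseteq\{\theta:(\theta-\hat\theta_n)^TR_n(\theta-\hat\theta_n)\le r_n\}.$$
We use only this inclusion.

## III. THE CONVERSE OF STRONG CONSISTENCY

To treat rates, single coordinates and prediction errors together, we measure distances at time $n$ by a seminorm $\|\cdot\|_n$. We require that each fixed observation eventually be negligible on this scale.

**A3** *The seminorms are deterministic, and $\|V_n^{-1}v\|_n\to0$ for every $v\in\mathbb R^d$.*

The radius of the region,
$$\varrho_n\triangleq\sup_{\theta\in\hat\Theta_n}\|\theta-\hat\theta_n\|_n ,$$
can be determined without knowing $\theta^*$ or the noise distributions.

**Theorem 1:** *Assuming A1, A2 and A3, almost surely*
$$\limsup_{n\to\infty}\|\hat\theta_n-\theta^*\|_n\le\max\{2,\sqrt q\}\,\limsup_{n\to\infty}\varrho_n .$$

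The proof is in Appendix III. Either side may be infinite. The constant does not depend on $m$ or $d$, and Section IV shows that it cannot be replaced by anything smaller than $\sqrt q$.

Taking $\|\cdot\|_n=\|\cdot\|/b_n$ and using the triangle inequality gives the answer to our question.

**Corollary 2:** *Assume A1 and A2, and let $b_n>0$ be deterministic with $b_n\lambda_{\min}(V_n)\to\infty$. Then almost surely*
$$\limsup_{n\to\infty}\ \sup_{\theta\in\hat\Theta_n}\frac{\|\theta-\theta^*\|}{b_n}\le\big(1+\max\{2,\sqrt q\}\big)\limsup_{n\to\infty}\frac{\operatorname{diam}\hat\Theta_n}{b_n}.$$
*For almost every realization on which $\operatorname{diam}\hat\Theta_n\to0$, the LSE converges to $\theta^*$ and every ball centered at $\theta^*$ eventually contains $\hat\Theta_n$.*

Taking $\|v\|_n^2=v^TR_nv/b_n$ gives a converse to [4, Corollary 3].

**Corollary 3:** *Assume A1 and A2, and let $b_n>0$ be deterministic with $nb_n\lambda_{\min}(V_n)\to\infty$. Then almost surely*
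$$\limsup_{n\to\infty}\frac{(\hat\theta_n-\theta^*)^TR_n(\hat\theta_n-\theta^*)}{b_n}\le\max\{4,q\}\,\limsup_{n\to\infty}\frac{r_n}{b_n}.$$

The intuition is that noise which drives the LSE far from $\theta^*$ infinitely often must also, possibly at other times, make $q$ perturbed sums large together. In a Gaussian tail, one deviation of size $x$ costs as much as $q$ deviations of size $x/\sqrt q$. The theorem therefore compares upper limits. It does not bound the error at time $n$ by the radius at that same time.

The results also hold if the signs and the permutation are redrawn independently for every $n$. Given the noise, the events $\{\varrho_n>\lambda\}$ have the same probabilities under both schemes. If they almost surely occur infinitely often with reused signs, these probabilities have infinite sum. With redrawn signs the events are conditionally independent, so the second Borel–Cantelli lemma applies.

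It is essential that $q$ stays fixed. Letting $m$ and $q$ grow is the regime in which SPS matches the classical confidence ellipsoid [11], but it destroys the converse.

**Theorem 4:** *Let $m_n>q_n>0$ be any integers with $q_n\to\infty$ and $1-q_n/m_n=p$. Build $\hat\Theta_n$ with parameters $m_n,q_n$ from the first $m_n-1$ rows of an infinite array of independent fair signs. For $d=1$ and $\varphi_t\equiv1$, there is a sequence of independent centered Gaussian noise terms for which, almost surely, the regions are eventually nonempty and*
$$\operatorname{diam}\hat\Theta_n\to0,\qquad\limsup_{n\to\infty}|\hat\theta_n-\theta^*|=\infty .$$

The proof is in Appendix IV. In that construction the variance of the LSE tends to zero, so the exact Gaussian interval with known variances fails in the same way.

## IV. ANALYTICAL EXAMPLE

Let $d=1$ and $\varphi_t\equiv1$, and put
$$X_{i,n}\triangleq\frac1n\sum_{t=1}^n\alpha_{i,t}N_t,\qquad K_{i,n}\triangleq\frac1n\sum_{t=1}^n\alpha_{i,t}.$$
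Then $X_{0,n}=\hat\theta_n-\theta^*$ and $S_i(\theta)/\sqrt n=X_{i,n}-K_{i,n}(\theta-\theta^*)$. If $i$ outranks $0$ at $\theta$ and $|K_{i,n}|<1$, it follows that
$$|\theta-\hat\theta_n|\le\frac{|X_{i,n}|+|K_{i,n}||X_{0,n}|}{1-|K_{i,n}|}.\tag{1}$$

### A. The Constant Is Attained

Let the noise be i.i.d. and symmetric with variance one, and let $\|v\|_n=|v|/b_n$ with $b_n=\sqrt{2n^{-1}\log\log n}$. By the Hartman–Wintner law of the iterated logarithm, $\limsup\|\hat\theta_n-\theta^*\|_n=1$.

For a set $Q$ of $q$ nonzero indices and fixed $e_i=\pm1$, the variables $\sum_{i\in Q}e_i\alpha_{i,t}N_t$ are i.i.d. with variance $q$. The same law, applied to each choice of the $e_i$, gives
$$\limsup_{n\to\infty}\ \min_{i\in Q}\frac{|X_{i,n}|}{b_n}\le\frac1q\limsup_{n\to\infty}\sum_{i\in Q}\frac{|X_{i,n}|}{b_n}=\frac1{\sqrt q}.$$
Since $K_{i,n}\to0$ for $i\ge1$, (1) yields $\limsup\varrho_n\le1/\sqrt q$. Thus Theorem 1 holds with equality whenever $q\ge4$. For the choice $m=100$, $q=5$ used in [4], the best constant is $\sqrt5$.

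### B. A2 and A3 Cannot Be Dropped

Let $N_1,N_2$ be independent fair signs and let all other noise terms vanish. With positive probability, $N_1=N_2$, $\alpha_{i,1}\ne\alpha_{i,2}$ for all $i\ge1$, and $\pi(0)=0$.

The norms $\|v\|_n=n|v|$ violate A3. On the above event, (1) gives $\varrho_n\to0$, while $\|\hat\theta_n-\theta^*\|_n=2$. If instead $\varphi_t=0$ for $t>2$, then A2 fails, and on the same event the region is the single wrong point $\theta^*+N_1$ for all $n\ge2$.

## V. SUMMARY AND CONCLUSION

Under independent symmetric noise and divergent excitation, SPS regions that shrink do so around the true parameter. The rate at which they shrink is also an almost sure rate of convergence for the LSE, up to the factor $\max\{2,\sqrt q\}$. This factor is optimal for $q\ge4$. For $q\le3$ we have only located the best constant in $[\sqrt q,2]$. The converse fails when $q$ grows at a fixed confidence level, so using finitely many perturbations has a statistical benefit as well as a computational one.

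## APPENDIX I
## THREE AUXILIARY LEMMAS

The first lemma is the standard fourth moment method.

**Lemma 5:** *(a) An affine function of independent signs with means in $[-\eta,\eta]$, $\eta<1$, is at least its expectation with probability at least $(1-\eta^2)/16$.*

*(b) A polynomial of degree at most two in independent fair signs is at least its expectation with probability at least $1/324$.*

*Proof:* Let $Z\not\equiv0$ be centered with $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
$$\mathbb EZ^2/C\le(\mathbb E|Z|)^2=4(\mathbb EZ_+)^2\le4\,\mathbb EZ^2\,\mathbb P(Z>0).$$
A sign with mean $b$ has kurtosis $(1+3b^2)/(1-b^2)$, so $C=4/(1-\eta^2)$ works in (a). In (b), $C=81$ works by Bonami's lemma [9, Chapter 9]. $\square$

The second lemma is a form of reverse hypercontractivity, essentially due to [8]. We prove the version we need.

**Lemma 6:** *Let a finite array $(\sigma_{i,t})$ of signs have $k$ rows $\sigma_1,\dots,\sigma_k$. Suppose that its columns are independent and that each column takes every value in $\{\pm1\}^k$ with probability at least $\zeta>0$. Then, for any sets $B_i$ and $\nu=8/\zeta^2$,*
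$$\mathbb P(\sigma_i\in B_i\text{ for all }i)\ge\prod_i\mathbb P(\sigma_i\in B_i)^{\nu}.$$

*Proof:* We show that $\mathbb E\prod_i f_i(\sigma_i)^\nu\ge\prod_i(\mathbb Ef_i(\sigma_i))^\nu$ for all $f_i\ge0$. By integrating out the columns one at a time, it suffices to treat one column. We may assume $\mathbb Ef_i=1$.

Let $\bar f_i=\max f_i$ and $\bar f=\prod_i\bar f_i$. The product $\prod_if_i$ equals $\bar f$ with probability at least $\zeta$. If $\bar f\ge1+\zeta/2$, then $\zeta\bar f^\nu\ge1$ and we are done.

Otherwise $1-\min f_i\le(\bar f_i-1)/\zeta\le1/2$, and
$$\operatorname{Var}f_i=(\bar f_i-1)(1-\min f_i)\le4(\log\bar f_i)^2/\zeta .$$
Since $\log x\ge(x-1)-(x-1)^2$ for $x\ge1/2$, the sum $W=\sum_i\log f_i$ satisfies $\mathbb EW\ge-4(\log\bar f)^2/\zeta$. Using $e^x\ge1+x+x_+^2/2$, we get
$$\mathbb Ee^{\nu W}\ge1+\nu(\log\bar f)^2(-4/\zeta+\nu\zeta/2)=1.\qquad\square$$

The third lemma will handle dominant observations. Here and later we use that, for any vectors $a$ and $b$, at least one of $\|a\pm b\|$ is no smaller than $\|a\|$.

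**Lemma 7:** *Let $M$ be symmetric with $0\preceq M\prec I$, and let $g,y,z\in\mathbb R^d$. There are $\kappa=\pm1$ and $u\in\mathbb R^d$ such that*
$$\|u\|\le\|\kappa(I-M)z+y-Mu\|,\qquad|g^Tu|\ge g^T(z/2+y).$$

*Proof:* Put $y'=(I-M)^{-1}y$, $u_1=-z-y'$ and $u_2=2y-y'=(I-2M)y'$. Since $(I-M)z+y-Mu_1=-u_1$, the vector $u_1$ satisfies the first inequality with $\kappa=1$.

Next, $y-Mu_2=(I-2M+2M^2)y'$, and
$$(I-2M+2M^2)^2-(I-2M)^2=4M^2(I-M)^2\succeq0 .$$
Hence $\|u_2\|\le\|y-Mu_2\|$, so $u_2$ satisfies the first inequality for one choice of $\kappa$. As $u_2-u_1=z+2y$, one of the two vectors satisfies the second inequality. $\square$

## APPENDIX II
## A COMPARISON INEQUALITY

Fix an integer $k\ge4$ and $\delta\in(0,1/3)$. Let all $s_t$ and $\tau_{i,t}$ be independent fair signs, and let
$$\omega_t\triangleq(\tau_{1,t}+\dots+\tau_{k,t})/\sqrt k .$$
Given $v_1,\dots,v_{\bar n}\in\mathbb R^d$, write
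$$[g]_n\triangleq(g^Tv_1,\dots,g^Tv_n,0,\dots,0)\in\mathbb R^{\bar n},\qquad g\in\mathbb R^d .$$
For $x\in\mathbb R^{\bar n}$ and an index set $J$, let
$$F(x,J)\triangleq\sum_{t\notin J}x_t\omega_t+\sum_{t\in J}|x_t| .$$
Call the pair $(x,J)$ *successful* if $J$ lies in the support of $x$ and
$$|J|\le16/\delta^2,\qquad|x_t|\le2\delta\ \text{ for }t\notin J,\qquad F(x,J)\ge1-3\delta .$$

**Proposition 8:** *Let $\mathcal X_0=-\mathcal X_0$ be a nonempty finite set of vectors of the form $[g]_n$, each of Euclidean norm at most $2$. Let $P_*$ be the probability that some pair $(x,J)$ with $x\in\mathcal X_0$ is successful. Then*
$$P_*\ge c\,\mathbb P\Big(\max_{x\in\mathcal X_0}x^Ts\ge1\Big),$$
*where $c>0$ depends only on $d$, $k$ and $\delta$.*

We first compare single random walks, then families with a tree structure, and finally approximate $\mathcal X_0$ by boundedly many trees.

Write $y|_n$ for $y$ with its coordinates after the $n$th set to zero, and put
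$$\Xi(x)\triangleq F(x,\{t:|x_t|>\delta\}).$$
The function $\Xi$ is additive over vectors with disjoint supports, and $\mathbb P(\Xi(x)\ge0)\ge1/2$.

### A. A Single Random Walk

**Lemma 9:** *For each $\eta\in(0,1)$ there is $c>0$ such that, for all vectors $y$ and real $\lambda$,*
$$\mathbb P(\Xi(y)\ge\eta\lambda)\ge c\,\mathbb P\Big(\max_{n\ge0}\,(y|_n)^Ts\ge\lambda\Big).$$

*Proof:* Delete the coordinates with $|y_t|>\delta$ and subtract the sum of their absolute values from $\lambda$. This reduces the claim to the case $\Xi(y)=y^T\omega$. Only $0<\lambda\le\sum_t|y_t|$ needs an argument, for which we use Cramér's change of measure.

Choose $\beta>0$ so that $b_t=\tanh(\beta y_t)$ satisfies $\sum_ty_tb_t=\eta\lambda$. The relative entropy of a sign with mean $b$ with respect to a fair sign is
$$H(b)=\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)}.$$
By Doob's inequality, the probability on the right of the claim is at most
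$$e^{-\beta\eta\lambda}\prod_t\cosh(\beta y_t)=e^{-\mathcal I},\qquad \mathcal I\triangleq\sum_tH(b_t).$$

Let $\mathbb Q$ make the $\tau_{i,t}$ independent with means $\eta b_t/\sqrt k\in[-1/2,1/2]$. Under $\mathbb Q$, the mean of $y^T\omega$ is $\eta^2\lambda$, so Lemma 5(a) gives $\mathbb Q(y^T\omega\ge\eta^2\lambda)\ge3/64$.

By the series for $H$, the $\mathbb Q$-mean of $\log(d\mathbb Q/d\mathbb P)$ is at most $\eta^2\mathcal I$. Its variance is at most $2\mathcal I$, because a sign with mean $b$ contributes $(1-b^2)\operatorname{artanh}^2b\le b^2\le2H(b)$. It therefore exceeds $\eta^2\mathcal I+10\sqrt{\mathcal I}$ with $\mathbb Q$-probability at most $1/50$. Consequently,
$$\mathbb P(y^T\omega\ge\eta^2\lambda)\ge\tfrac1{50}e^{-\eta^2\mathcal I-10\sqrt{\mathcal I}}\ge\tfrac1{50}e^{-25/(1-\eta^2)}e^{-\mathcal I}.$$
Replacing $\eta$ by $\sqrt\eta$ finishes the proof. $\square$

### B. Trees

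The only *tree of depth $0$* is $\{0\}$. A *tree of depth $j+1$* is a finite nonempty union
$$\bigcup_r\big(y|_{l_r}+\mathcal S_r\big),\qquad 0\le l_1\le l_1'\le l_2\le l_2'\le\cdots,$$
where $y$ is a single vector and each $\mathcal S_r$ is a tree of depth $j$ whose elements are supported in $(l_r,l_r']$. A nonempty subset of a tree is a tree of the same depth.

**Lemma 10:** *For each $j$ and $\eta\in(0,1)$ there is $c\in(0,1]$ such that, for all trees $\mathcal S$ of depth $j$ and all $\lambda\ge0$,*
$$\mathbb P\Big(\max_{x\in\mathcal S}\Xi(x)\ge\eta\lambda\Big)\ge c\,\mathbb P\Big(\max_{x\in\mathcal S}(x^Ts)_+\ge\lambda\Big).$$

*Proof:* The cases $j=0$ and $\lambda=0$ are immediate. For the induction step, put
$$U_n=(y|_n)^Ts,\quad U_n'=\Xi(y|_n),\quad Z_r=\max_{x\in\mathcal S_r}(x^Ts)_+,\quad Z_r'=\max_{x\in\mathcal S_r}\Xi(x).$$
We claim that, for all $\lambda_1,\lambda_2\ge0$ and some $c'=c'(j,\eta)>0$,
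$$\mathbb P(\exists r:U'_{l_r}\ge\eta\lambda_1,\ Z_r'\ge\eta\lambda_2)\ge c'\,\mathbb P(\exists r:(U_{l_r})_+\ge\lambda_1,\ Z_r\ge\lambda_2).\tag{2}$$

Let $T$ and $T'$ be the first $n\ge0$ with $U_n\ge\lambda_1$ and with $U_n'\ge\eta\lambda_1$, respectively. Define
$$f(n)=\mathbb P(\exists r:l_r\ge n,\ Z_r\ge\lambda_2),\qquad f'(n)=\mathbb P(\exists r:l_r\ge n,\ Z'_r\ge\eta\lambda_2),$$
with $f(\infty)=f'(\infty)=0$. By independence, the probability on the right of (2) is at most $\mathbb Ef(T)$.

For $n\le l_r$, consider the event that $T'=n$ and $r$ is the *last* index with $Z_r'\ge\eta\lambda_2$. It does not involve $\omega_t$ for $n<t\le l_r$. Given this event, $U'_{l_r}\ge U_n'$ therefore has probability at least $1/2$. Summing over $n$ and $r$ shows that the left side of (2) is at least $\mathbb Ef'(T')/2$.

The $Z_r$ are independent, and so are the $Z_r'$. The induction hypothesis, with constant $c_1$, and the inequality
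$$1-\prod_r(1-c_1p_r)\ge c_1\Big(1-\prod_r(1-p_r)\Big),\qquad p_r\in[0,1],$$
give $f'\ge c_1f$. Lemma 9, applied to $y|_n$, gives $\mathbb P(T'\le n)\ge c_2\mathbb P(T\le n)$ for all $n$. As $f$ is nonincreasing, $\mathbb Ef(T')\ge c_2\mathbb Ef(T)$. This proves (2).

Now fix a positive integer $K$. If $\max_{x\in\mathcal S}x^Ts\ge\lambda>0$, then the event on the right of (2) occurs for one of the $K$ pairs
$$(\lambda_1,\lambda_2)=\big(i\lambda/K,\ (K-1-i)\lambda/K\big),\qquad 0\le i<K .$$
The corresponding event on the left implies $\max_{\mathcal S}\Xi\ge\eta(1-1/K)\lambda$. Since $\eta$ and $K$ are arbitrary, the lemma follows. $\square$

### C. Approximation by Trees

**Lemma 11:** *Let $G_1\supseteq\dots\supseteq G_{\bar n}$ be nonempty finite subsets of an affine subspace of $\mathbb R^d$ of dimension at most $j$. Put*
$$\mathcal X=\{[g]_n:1\le n\le\bar n,\ g\in G_n\},\qquad\mathcal K=\operatorname{conv}(\mathcal X\cup-\mathcal X).$$
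*For every $\varepsilon\in(0,1)$ there is a map $x\mapsto\hat x$ on $\mathcal X$ with $x-\hat x\in\varepsilon\mathcal K$, whose image is covered by at most $\Gamma(j,\varepsilon)$ trees of depth $j+1$. The finite number $\Gamma(j,\varepsilon)$ depends only on $j$ and $\varepsilon$.*

*Proof:* For $j=0$, the set $\mathcal X$ is itself a tree of depth one. Let $j\ge1$, put $\beta=\varepsilon/12$ and $C_n=\operatorname{conv}(G_n-G_n)$, and fix $g_*\in G_{\bar n}$. Note that
$$h\in C_n,\quad n'\le n\quad\Longrightarrow\quad[h]_{n'}\in2\mathcal K.\tag{3}$$

Let $n_1=1$, and let $n_{r+1}$ be the first $n>n_r$ with $C_n\subseteq\beta C_{n_r}$. If there is none, set $n_{r+1}=\bar n+1$ and stop. Put $l_1=0$, $l_r=n_{r-1}$ for $r\ge2$, and $l_r'=n_{r+1}-1$.

*Lowering the dimension.* Fix $r$ and suppose that $C_{n_r}\ne\{0\}$. By construction there is $h\in C_{l_r'}\setminus\beta C_{n_r}$. Separation gives a vector $z$ with
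$$z^Th>\beta\max_{f\in C_{n_r}}|z^Tf|.$$
For $g\in G_{n_r}$, write
$$\frac{z^T(g-g_*)}{z^Th}=\beta\iota+\xi,\qquad\iota\in\mathbb Z,\quad0\le\xi<\beta,$$
and put $\tilde g=g-\xi h$. The *label* $\iota$ satisfies $|\iota|\le\beta^{-2}+1$.

The points $\tilde g$ with a given label lie in the affine hull of $G_{n_r}$ and share the value of $z^T\tilde g$. Since this functional is not constant on that hull, they lie in an affine subspace of dimension at most $j-1$. If $C_{n_r}=\{0\}$, the same conclusion holds with $\tilde g=g$, $h=0$ and $\iota=\xi=0$.

*Decomposition.* For $n_r\le n\le l_r'$ and $g\in G_n$,
$$[g]_n=[g_*]_{l_r}+\big([\tilde g]_n-[\tilde g]_{l_r}\big)+[g-g_*]_{l_r}+\xi\big([h]_n-[h]_{l_r}\big).\tag{4}$$
The third term vanishes if $r=1$. Otherwise $g-g_*\in C_{n_r}\subseteq\beta C_{l_r}$, so by (3) it lies in $2\beta\mathcal K$. The fourth term lies in $4\beta\mathcal K$, again by (3).

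For fixed $r$ and $\iota$, apply the induction hypothesis, with accuracy $\beta$, to the vectors $v_t$, $l_r<t\le l'_r$, and the decreasing sets
$$\{\tilde g:g\in G_{\max(n,n_r)}\text{ has label }\iota\},\qquad l_r<n\le l_r',$$
omitting empty sets. The resulting vectors $[\tilde g]_n-[\tilde g]_{l_r}$ lie in $(2+4\beta)\mathcal K\subseteq6\mathcal K$. Thus the second term of (4) is approximated within $6\beta\mathcal K$ by an element of one of $\Gamma(j-1,\beta)$ trees of depth $j$, supported in $(l_r,l_r']$.

Define $\hat x$ as $[g_*]_{l_r}$ plus this approximation. The total error lies in $12\beta\mathcal K=\varepsilon\mathcal K$.

*Counting.* Group the $\hat x$ by the parity of $r$, by the label, and by the index of the tree of depth $j$. Since $l_r'<l_{r+2}$, each group lies in a tree of depth $j+1$ with $y=[g_*]_{\bar n}$. We may therefore take $\Gamma(j,\varepsilon)=2(2\beta^{-2}+3)\Gamma(j-1,\beta)$. $\square$

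### D. Proof of Proposition 8

Fix a representation $[g]_n$ of each element of $\mathcal X_0$, and let $\bar n$ be the largest length used. Let $G_n$ consist of the $g$ that occur with length at least $n$. The set $\mathcal X$ of Lemma 11 then consists of the initial segments of the elements of $\mathcal X_0$, and all vectors in $\mathcal K$ have norm at most $2$.

Put $A=1+4\sqrt k/\delta$. Suppose that $x\in\mathcal X_0$ and $x^T\omega>A$, and let $J=\{t:|x_t|>\delta\}$. Then $\sum_J|x_t|\le4/\delta$ and $|\omega_t|\le\sqrt k$, so $(x,J)$ is successful.

Lévy's inequality [7, Chapter 2] states that, for independent symmetric vectors, the largest norm of a partial sum exceeds a given level with at most twice the probability that the norm of the full sum does. Also, $\sqrt k\,\omega$ has the law of $s$ plus an independent symmetric vector. These two facts give
$$\mathbb P\Big(\max_{\mathcal X}|x^T\omega|>A\Big)\le2P_*,\qquad\mathbb P\Big(\max_{\mathcal X}|x^Ts|>\sqrt kA\Big)\le4P_*.\tag{5}$$

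Apply Lemma 11 with $j=d$ and with $\varepsilon$ defined by
$$\varepsilon\big(\sqrt kA+32(\sqrt k+1)/\delta^2\big)=\delta .$$
Outside the second event in (5), we have $|(x-\hat x)^Ts|\le\delta$ for all $x\in\mathcal X_0$. The image of $\mathcal X_0$ is a union of at most $\Gamma(d,\varepsilon)$ trees. Lemma 10, with $\eta=\lambda=1-\delta$, therefore gives
$$\mathbb P\Big(\max_{\mathcal X_0}x^Ts\ge1\Big)\le4P_*+C\,\mathbb P\Big(\max_{\mathcal X_0}\Xi(\hat x)\ge1-2\delta\Big),\tag{6}$$
where $C$ depends only on $d,k,\delta$.

Suppose that $\Xi(\hat x)\ge1-2\delta$, and let $J=\{t:|\hat x_t|>\delta\}$. Since $\|x-\hat x\|\le2\varepsilon\le\delta$, the set $J$ lies in the support of $x$ and has at most $16/\delta^2$ elements, and $|x_t|\le2\delta$ outside $J$. Outside the first event in (5),
$$|F(x,J)-\Xi(\hat x)|\le\varepsilon A+2\varepsilon(\sqrt k+1)|J|\le\delta,$$
so $(x,J)$ is successful. The last probability in (6) is thus at most $3P_*$. $\square$

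## APPENDIX III
## PROOF OF THEOREM 1: THE CONVERSE

Let $k=\max\{q,4\}$. If $m-1<k$, add independent rows of fair signs, for use in the proof only.

We condition throughout on the magnitudes $a_t=|N_t|$. By A1, we can write the $N_t$ as $a_t$ times independent fair signs. By A3 and Kolmogorov's zero–one law,
$$L\triangleq\limsup_{n\to\infty}\|\hat\theta_n-\theta^*\|_n=\limsup_{n\to\infty}\Big\|V_n^{-1}\sum_{t\le n}\varphi_tN_t\Big\|_n$$
is then almost surely constant. After multiplying the seminorms by a constant, it suffices to show that $L>1$ implies $\limsup\varrho_n\ge1/\sqrt k$ almost surely.

Fix $\delta\in(0,1/3)$ so small that
$$\lambda_\delta\triangleq(1-\delta)(1-3\delta)/\sqrt k-2d\delta>0 .$$
Let $E_n$ be the event that, at sample size $n$, some $\theta$ satisfies
$$\|\theta-\hat\theta_n\|_n\ge\lambda_\delta,\qquad\|S_i(\theta)\|\ge\|S_0(\theta)\|\quad(1\le i\le k).\tag{7}$$
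Let $\mathcal F_\ell$ be generated by all noise signs and perturbation signs up to time $\ell$. In Steps 1–4 we prove that, whenever $V_\ell$ is invertible,
$$\mathbb P\Big(\bigcup_{n>\ell}E_n\ \Big|\ \mathcal F_\ell\Big)\ge c(d,k,\delta)>0.\tag{8}$$
For this purpose we fix $\ell$ and the signs up to time $\ell$.

*Step 1: Applying the comparison.* Put $v_t=a_t\varphi_t$ for $t>\ell$, and $v_t=0$ otherwise. Consider the vectors $x=[V_n^{-1}\gamma]_n$, where $n>\ell$ and $|\gamma^Tv|\le\|v\|_n$ for all $v$. For fixed $n$, the supremum of $x^Ts$ over these vectors is $\|V_n^{-1}\sum_{t\le n}s_tv_t\|_n$.

By A3 and $L>1$, this quantity almost surely exceeds $1$ for some $n$. Hence there is a finite symmetric set $\mathcal X_0$ of such vectors with
$$\mathbb P\Big(\max_{\mathcal X_0}x^Ts\ge1\Big)\ge3/16 .$$
We may assume that all its elements have norm at most $2$. Otherwise, scale one longer element down to norm $2$ and keep only it and its negative. The Paley–Zygmund inequality gives the same lower bound, $(3/4)^2/3=3/16$.

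By Proposition 8, a successful pair exists with probability at least a positive constant depending only on $d,k,\delta$.

*Step 2: Coupling.* Independently for each $t>\ell$, let the column $(\sigma_{1,t},\dots,\sigma_{k,t})$ equal $(\tau_{1,t},\dots,\tau_{k,t})$ with probability $1-\delta$, and a fresh column of independent fair signs otherwise. Take further independent fair signs $s_t$ and $\epsilon_0,\dots,\epsilon_k$. For $t>\ell$, realize the noise and the perturbations as
$$N_t=\epsilon_0a_ts_t,\qquad\alpha_{i,t}=\epsilon_is_t\sigma_{i,t}.$$
These have the required joint law.

Now condition on a sequence $\omega$ for which a successful pair exists, and fix such a pair $(x,J)$, with $x=[V_n^{-1}\gamma]_n$. The columns of $\sigma$ remain independent, and each takes every value with probability at least $\zeta=\delta2^{-k}$. Their entries have means
$$b_t=(1-\delta)\omega_t/\sqrt k,\qquad|b_t|\le1-\delta .$$

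*Step 3: Choosing the parameter.* Let $\psi_t=V_n^{-1/2}\varphi_t$ and $g=V_n^{-1/2}\gamma$. Then $\sum_{t\le n}\psi_t\psi_t^T=I$, and $x_t=a_tg^T\psi_t$ for $\ell<t\le n$. With $J'=(\ell,n]\setminus J$, define
$$M=\sum_{t\in J}\psi_t\psi_t^T,\qquad z=\sum_{t\in J}\operatorname{sgn}(x_t)a_t\psi_t,$$
$$y=\sum_{t\in J'}b_t(1-\|\psi_t\|^2)a_t\psi_t,\qquad w=\sum_{t\le\ell}\psi_tN_t .$$
Since $J\subseteq(\ell,n]$ and $V_\ell\succ0$, we have $0\preceq M\prec I$. Using $\sum_{t\le n}\|\psi_t\|^2=d$, $|x_t|\le2\delta$ on $J'$, and $1/2\ge1/\sqrt k$, we obtain
$$g^T(z/2+y)\ge\frac12\sum_J|x_t|+\frac{1-\delta}{\sqrt k}\sum_{J'}x_t\omega_t-2d\delta\ge\frac{1-\delta}{\sqrt k}F(x,J)-2d\delta\ge\lambda_\delta .$$

Take $\kappa$ and $u$ from Lemma 7. Then choose $\kappa_0=\pm1$ so that
$$\mu\triangleq\kappa_0\big(\kappa(I-M)z+y-Mu\big)-Mw$$
satisfies $\|\mu\|\ge\|u\|$. The parameter $\theta=\hat\theta_n+\kappa_0V_n^{-1/2}u$ has
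$$\|\theta-\hat\theta_n\|_n\ge|g^Tu|\ge\lambda_\delta,\qquad\|S_0(\theta)\|=\|u\|\le\|\mu\| .$$

*Step 4: Making all $k$ sums large.* Condition further on the event
$$\epsilon_0=\kappa_0,\qquad s_t=\sigma_{1,t}=\dots=\sigma_{k,t}=\kappa\operatorname{sgn}(x_t)\quad(t\in J).$$
It has probability at least $\frac12(\zeta/2)^{16/\delta^2}$ and leaves the law of the other signs unchanged. On this event the residuals at $\theta$ are
$$e_t\triangleq Y_t-\varphi_t^T\theta=N_t-\psi_t^T\Big(w+\kappa_0\kappa z+\kappa_0u+\kappa_0\sum_{j\in J'}s_ja_j\psi_j\Big),$$
and
$$S_i(\theta)=\sum_{t\le\ell}\alpha_{i,t}\psi_te_t+\epsilon_iD_i,\qquad D_i\triangleq\sum_{t\in J}\psi_te_t+\sum_{t\in J'}s_t\sigma_{i,t}\psi_te_t.\tag{9}$$

The sum over $J$ has expectation $\kappa_0\kappa z-M(w+\kappa_0\kappa z+\kappa_0u)$. For $t\in J'$ we have $\mathbb E[s_te_t]=\kappa_0a_t(1-\|\psi_t\|^2)$, so the sum over $J'$ has expectation $\kappa_0y$. Hence $\mathbb ED_i=\mu$.

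Let $\chi$ be a unit vector with $\chi^T\mu=\|\mu\|$. We reveal the remaining signs in three stages.

1. The conditional mean $\mathbb E[\chi^TD_i\mid s]$ is the same for all $i$ and is a polynomial of degree at most two in $(s_t)_{t\in J'}$. By Lemma 5(b), it is at least $\|\mu\|$ with probability at least $1/324$.
2. Given such an $s$, the variable $\chi^TD_i$ is affine in the $i$th row of $\sigma$. By Lemma 5(a), it is at least $\|\mu\|$ with probability at least $\delta/16$. By Lemma 6, this holds for all $i\le k$ with probability at least $(\delta/16)^{8k/\zeta^2}$.
3. Neither $D_i$ nor the first sum in (9) involves $\epsilon_1,\dots,\epsilon_k$. With probability at least $2^{-k}$, these signs give $\|S_i(\theta)\|\ge\|D_i\|$ for all $i\le k$.

When all three events occur, (7) holds. All the probability bounds depend only on $d,k,\delta$, which proves (8).

*Step 5: Conclusion.* For fixed $j$, (8) bounds $\mathbb P(\bigcup_{n>j}E_n\mid\mathcal F_\ell)$ away from zero for all large $\ell$. By Lévy's zero–one law, these conditional probabilities converge to the indicator of the union. The union therefore has probability one for every $j$, so almost surely $E_n$ occurs infinitely often.

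It remains to handle ties, for which we use the spanning condition of [2]. By A2, the regressor sequence contains infinitely many bases of $\mathbb R^d$ with disjoint index sets. Almost surely, for each $1\le i\le k$, one of these bases has all $\alpha_{i,t}=1$ and another has all $\alpha_{i,t}=-1$. For all large $n$, the matrices
$$Q_i=\sum_{t\le n}\alpha_{i,t}V_n^{-1/2}\varphi_t\varphi_t^TV_n^{-1/2}$$
then satisfy $-I\prec Q_i\prec I$.

The function $\|S_i(\cdot)\|^2-\|S_0(\cdot)\|^2$ has Hessian $2V_n^{1/2}(Q_i^2-I)V_n^{1/2}$, so it is strictly concave. On $E_n$ it is nonnegative at $\hat\theta_n$ and at the point $\theta\ne\hat\theta_n$ of (7). It is thus positive on the open segment between them, for each $1\le i\le q$. This segment lies in $\hat\Theta_n$ whatever $\pi$ is, so $\varrho_n\ge\lambda_\delta$ infinitely often.

Letting $\delta\to0$ along a sequence gives $\limsup\varrho_n\ge1/\sqrt k$. $\square$

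## APPENDIX IV
## PROOF OF THEOREM 4: A GROWING NUMBER OF PERTURBATIONS

For $j\ge1$, put
$$\underline q_j=\min_{n>2^{j-1}}q_n,\qquad w_j=\min\{\underline q_j,\log(j+2)\}^{1/2},\qquad\nu_j=\frac{w_j}{\log(j+2)}.$$
Then $w_j$ is nondecreasing, $w_j\to\infty$ and $\nu_j\to0$. Let $N_1$ be standard Gaussian, and give $N_t$ variance $2^j\nu_j$ on the block $2^{j-1}<t\le2^j$. Since $w_j$ is nondecreasing, $\sum_{t\le2^j}\mathbb EN_t^2=O(4^j\nu_j)$. We use the notation of Section IV.

*The LSE is unbounded.* The variables $\Delta_j=X_{0,2^j}-X_{0,2^{j-1}}/2$ are independent centered Gaussians with variances $\nu_j/2$. For an absolute constant $c>0$ and every $A>0$,
$$\mathbb P(|\Delta_j|>A)\ge ce^{-2A^2/\nu_j}=c(j+2)^{-2A^2/w_j}.$$
This is not summable, so $\limsup|X_{0,n}|=\infty$ almost surely.

*The regions shrink.* Apply Chebyshev's inequality to the sum of squares on each block, and Kolmogorov's inequality to the partial sums. By the Borel–Cantelli lemma, there is almost surely a finite $C$ such that, for all large $j$,
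$$\sum_{t\le2^j}N_t^2\le C4^j\nu_j,\qquad\max_{n\le2^j}n|X_{0,n}|\le j2^j .$$
Condition on such a noise sequence and fix $\varepsilon>0$. Call row $i$ *bad at scale $j$* if
$$\max_{n\le2^j}n|X_{i,n}|>\varepsilon2^j\qquad\text{or}\qquad\max_{n\le2^j}n|K_{i,n}|>2^{3j/4}.$$
Rows are bad independently. By the maximal Hoeffding inequality, each is bad with probability at most
$$2e^{-\varepsilon^2/(2C\nu_j)}+2e^{-2^{j/2}/2}\le e^{-2c'/\nu_j}$$
for some $c'>0$ and all large $j$.

The probability that at least $q$ of the first $\lfloor q/(1-p)\rfloor$ rows are bad is at most $(2^{1/(1-p)}e^{-2c'/\nu_j})^q$. For large $j$, the sum of these bounds over $q\ge\underline q_j$ is at most
$$2e^{-c'\underline q_j/\nu_j}\le2(j+2)^{-c'w_j},$$
which is summable in $j$.

Hence, for all large $j$ and all $n$ in block $j$, fewer than $q_n$ of the rows in use are bad. Every $\theta\in\hat\Theta_n$ then satisfies (1) for a row with $|X_{i,n}|\le2\varepsilon$ and $|K_{i,n}|\le2^{1-j/4}$. Since $|X_{0,n}|\le2j$, it follows that $\limsup\operatorname{diam}\hat\Theta_n\le4\varepsilon$, and $\varepsilon$ was arbitrary.

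*The regions are eventually nonempty.* A row that is not constant up to time $n$ has $S_i(\hat\theta_n)\ne0$ almost surely. So $\hat\theta_n\in\hat\Theta_n$ unless at least $m_n-q_n=pm_n$ rows are constant. This has probability at most $(2^{1-(n-1)p})^{m_n}$, which is summable in $n$. $\square$
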